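\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Card}{\mathrm{Card}}
\newcommand{\dsub}{d_{\mathrm{sub}}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bq}{\mathbf{q}}

\title{An elementary proof of consistency for dense stochastic block models explored by random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk on a stochastic block model graphon over-represents the well connected classes. Tran and Vo showed that the usual estimator, corrected with empirical quantiles, is nevertheless consistent, and they identified the limit of the uncorrected graphon estimator. We give a short proof of these results, with almost sure convergence throughout. First, one second moment bound for subgraph counts with prescribed types gives both the connection probabilities and the graphon limit. Second, the quantiles in the correction are sample maxima, which increase to the endpoints of the classes. The only theorem quoted is the law of large numbers for finite Markov chains. As a by-product, the corrected class weights are shown to converge at speed $1/n$.
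\end{abstract}

\tableofcontents

\section{Introduction}

When no list of a population exists, its members can be reached by asking each respondent to recruit the next one. This is the principle of snowball sampling \cite{goodman} and of respondent-driven sampling \cite{heckathorn}. People with many contacts are recruited more often, so the sample gives a distorted picture of the network. For dense networks, described by graphons \cite{lovaszszegedy,lovasz}, Athreya and R\"ollin \cite{AR} computed this distortion. Tran and Vo \cite{TV} used their formula to correct the standard estimator (see \cite{daudin}) of a stochastic block model (SBM, \cite{holland}). The consistency of the corrected estimator is the subject of this note.

The model has $Q$ classes and a parameter $\theta=(\alpha,\pi)$, where the weights $\alpha_1,\dots,\alpha_Q$ are positive with sum $1$ and $\pi=(\pi_{qr})$ is a symmetric matrix with entries in $[0,1]$. Write $[n]=\{1,\dots,n\}$, $A_0=0$, $A_q=\alpha_1+\dots+\alpha_q$ and $I_q=[A_{q-1},A_q)$. The SBM graphon and the kernel of the walk are
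\begin{equation}\label{eq:model}
\kappa_\theta(x,y)=\sum_{q,r\in[Q]}\pi_{qr}\ind_{I_q}(x)\ind_{I_r}(y),
\qquad
K_\theta(x,dy)=\frac{\kappa_\theta(x,y)\,dy}{\int_0^1\kappa_\theta(x,v)\,dv}.
\end{equation}
Let $X=(X_i)_{i\ge1}$ be a Markov chain on $[0,1)$ with kernel $K_\theta$ and an arbitrary initial law, and let $X^{(n)}=(X_1,\dots,X_n)$. The type $Z_i$ is defined by $X_i\in I_{Z_i}$.

\begin{definition}\label{def:Gn}
The observed graph $G_n$ is the simple graph on $[n]$ whose adjacency variables $Y_{ij}=Y_{ji}$, $i<j$, are independent given $X^{(n)}$, with $Y_{i,i+1}=1$ and $\P(Y_{ij}=1\mid X^{(n)})=\pi_{Z_iZ_j}$ for $j\ge i+2$.
\end{definition}

The graphs may be nested or have their edges redrawn for each $n$: the proofs cover both cases.

The main result of \cite{TV} is the consistency theorem formed by its Propositions 4.2 and 4.3, restated below as Theorem \ref{th:main}. Its proof there has three parts. The connection probabilities are treated with McDiarmid's inequality, in two cases. The class weights rely on the ergodic theorem on $[0,1]$, the Glivenko--Cantelli theorem and the uniform convergence of empirical quantiles. The graphon limit comes from a term by term comparison with $G_n$, followed by \cite[Corollary 2.2]{AR}. That corollary rests in turn on a strong law for $U$-statistics adapted from \cite{aaronson}, and again on McDiarmid's inequality. A related limit theorem, without the edges of the walk, is proved through the cut distance by Borgs et al.\ \cite[Lemma 2.5]{BCLSV}. We know of no other proof of the theorem of Tran and Vo.

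Our proof uses none of these results. It reduces the walk to a finite chain, and then needs one second moment bound (Proposition \ref{prop:count}) and one identity (Lemma \ref{lem:max}). Conditioning on the walk is taken from \cite{AR}. Bounding a second moment by counting overlaps is a classical method, going back to Hoeffding \cite{hoeffding} and to Erd\H{o}s and R\'enyi \cite{ER}. The finite chain of types appears in the likelihood of \cite[Section 3]{TV}, and block models with Markovian types are also studied by Duchemin \cite{duchemin}. What we add is the identity, and the remark that a single count with prescribed types, suitably centred, settles every statement about the edges.

Section \ref{sec:setting} establishes these facts. In Section \ref{sec:estimation} we deduce the theorem, and then the limit law of the corrected weights.

\section{Probabilistic setting}\label{sec:setting}

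We study in turn the types, the edges and the positions discovered by the walk.

\subsection{Types visited by the random walk}

The hypothesis is that of \cite{TV}, and it is in force throughout.

\begin{hyp}\label{hyp}
The graphon is connected: $\int_A\int_{A^c}\kappa_\theta(x,y)\,dy\,dx>0$ whenever $A\subset[0,1]$ has Lebesgue measure strictly between $0$ and $1$.
\end{hyp}

Set
\[
\bar\pi_q=\sum_{r}\pi_{qr}\alpha_r,\qquad
\bar\pi=\sum_q\alpha_q\bar\pi_q,\qquad
\widetilde\alpha_q=\frac{\alpha_q\bar\pi_q}{\bar\pi},\qquad
\widetilde\theta=(\widetilde\alpha,\pi).
\]
When $A$ is the left half of $I_q$, the integral in Assumption \ref{hyp} is at most $\alpha_q\bar\pi_q/2$. Hence $\bar\pi_q>0$, so that $K_\theta$ is well defined and $\widetilde\alpha_q>0$. We call $\kappa_{\widetilde\theta}$ the biased graphon. Let $N_n^q=\Card\{i\le n: Z_i=q\}$.

We quote one textbook theorem \cite[Theorems 1.7.7 and 1.10.2]{norris}: \emph{if an irreducible Markov chain on a finite set has invariant probability $\mu$, then for any initial law the proportion of time spent in a state $q$ tends almost surely to $\mu_q$.} Aperiodicity is not required.

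\begin{proposition}\label{prop:walk}
Given $Z=(Z_i)_{i\ge1}$, the variables $X_i$, $i\ge2$, are independent and $X_i$ is uniform on $I_{Z_i}$. Moreover $N_n^q/n\to\widetilde\alpha_q$ a.s.\ for every $q$.
\end{proposition}

\begin{proof}
For $x\in I_q$,
\[
K_\theta(x,dy)=\sum_r P_{qr}\,\frac{\ind_{I_r}(y)\,dy}{\alpha_r},
\qquad\text{where }P_{qr}=\frac{\pi_{qr}\alpha_r}{\bar\pi_q}.
\]
So the walk can be generated from $X_1$ by running a chain $Z$ with matrix $P$, and then drawing independently a uniform point in each $I_{Z_i}$, $i\ge2$. This proves the first claim.

If $P$ had a nonempty proper closed set $R$, then $A=\bigcup_{r\in R}I_r$ would contradict Assumption \ref{hyp}. Thus $P$ is irreducible. Since $\widetilde\alpha_qP_{qr}=\alpha_q\pi_{qr}\alpha_r/\bar\pi$ is symmetric in $(q,r)$, the probability $\widetilde\alpha$ is invariant, and the quoted theorem applies.
\end{proof}

\subsection{Convergence of block graphons}

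We recall the standard definitions \cite{lovasz}. Let $F$ be a simple graph on $[k]$. A copy of $F$ in a graph $G$ on $[n]$ is a tuple $\bi=(i_1,\dots,i_k)$ of distinct vertices such that $i_\ell$ and $i_{\ell'}$ are adjacent for every edge $\{\ell,\ell'\}\in E(F)$. The density $t(F,G)$ is the number of copies divided by $(n)_k=n(n-1)\cdots(n-k+1)$, or $0$ if $n<k$. For a graphon $\kappa$ with values in $[0,1]$,
\[
t(F,\kappa)=\int_{[0,1]^k}\prod_{\{\ell,\ell'\}\in E(F)}\kappa(x_\ell,x_{\ell'})\,dx_1\cdots dx_k .
\]
Given an enumeration $(F_m)_{m\ge1}$ of the finite graphs up to isomorphism, two graphs or graphons $U,V$ are compared by
\[
\dsub(U,V)=\sum_{m\ge1}2^{-m}\,|t(F_m,U)-t(F_m,V)|.
\]
Densities lie in $[0,1]$, so convergence for $\dsub$ is equivalent to convergence of each density.

For a block graphon, splitting the integral according to the classes gives
\begin{equation}\label{eq:poly}
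t(F,\kappa_\theta)=\sum_{\bq\in[Q]^k}\pi_F(\bq)\prod_{\ell=1}^k\alpha_{q_\ell},
\qquad\text{where }\pi_F(\bq)=\prod_{\{\ell,\ell'\}\in E(F)}\pi_{q_\ell q_{\ell'}} .
\end{equation}
This holds for every parameter, connected or not, and also when some weights vanish. The right hand side is a polynomial in $\theta$. Therefore \emph{the map $\theta\mapsto\kappa_\theta$ is continuous for $\dsub$.}

\subsection{Subgraph counts with prescribed types}

For $\bq\in[Q]^k$, let $C_n(F,\bq)$ be the number of copies $\bi$ of $F$ in $G_n$ such that $Z_{i_\ell}=q_\ell$ for all $\ell$.

\begin{proposition}\label{prop:count}
Almost surely, for every $k\ge 1$, every graph $F$ on $[k]$ and every $\bq\in[Q]^k$,
\begin{equation}\label{eq:count}
\lim_{n\to\infty}\frac{C_n(F,\bq)}{n^k}=\pi_F(\bq)\prod_{\ell=1}^k\widetilde\alpha_{q_\ell}.
\end{equation}
\end{proposition}

\begin{proof}
There are countably many pairs $(F,\bq)$, so we may fix one. Write $p=\pi_F(\bq)$. Let $S$ be the set of all $\bi\in[n]^k$, repetitions allowed, such that $Z_{i_\ell}=q_\ell$ for all $\ell$. Let $\xi_\bi$ be the indicator that $\bi$ is a copy of $F$. Since $\Card\,S=\prod_\ell N_n^{q_\ell}$,
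\[
D_n:=\frac{C_n(F,\bq)}{n^k}-p\prod_{\ell=1}^k\frac{N_n^{q_\ell}}{n}
=\frac1{n^k}\sum_{\bi\in S}(\xi_\bi-p).
\]
Call $\bi$ \emph{crowded} if $|i_\ell-i_{\ell'}|\le1$ for some $\ell<\ell'$. Condition on $X^{(n)}$, which determines $S$. Definition \ref{def:Gn} gives two facts.
\begin{itemize}
\item If $\bi\in S$ is not crowded, it involves neither a repeated vertex nor an edge of the walk, so $\xi_\bi-p$ has mean zero.
\item If $\bi$ and $\bj$ have at most one vertex in common, then $\xi_\bi$ and $\xi_\bj$ are functions of disjoint sets of adjacency variables, so they are independent.
\end{itemize}
Hence, for $\bi,\bj\in S$, the term $\E[(\xi_\bi-p)(\xi_\bj-p)\mid X^{(n)}]$ vanishes unless both tuples are crowded or they have two vertices in common. In all cases it is at most $1$.

At most $3\binom k2n^{k-1}$ tuples are crowded: choose $\ell<\ell'$ and all the entries except $i_{\ell'}$, which leaves at most three values for $i_{\ell'}$. At most $n^k\binom k2k(k-1)n^{k-2}$ pairs have two vertices in common: choose $\bi$, two positions in $\bj$, two distinct entries of $\bi$ to fill them, and the rest of $\bj$. Expanding the square, we get
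\begin{equation}\label{eq:moment}
\E[D_n^2]\le\frac{9\binom k2^2+2\binom k2^2}{n^2}\le\frac{3k^4}{n^2}.
\end{equation}
Thus $\sum_nD_n^2$ has finite expectation, and $D_n\to0$ a.s. Proposition \ref{prop:walk} now gives \eqref{eq:count}.
\end{proof}

Because the count is centred with the observed frequencies $N_n^q/n$, the fluctuations of the walk do not enter \eqref{eq:moment}. This is why the bound is summable and no concentration inequality is needed.

\subsection{Empirical quantiles}

For $x,y\in[0,1]$ and $0\le q\le Q$, let
\[
\Gamma_n(x)=\frac1n\sum_{i=1}^n\ind_{X_i\le x},\qquad
\Gamma_n^{-1}(y)=\inf\{x\in[0,1]:\Gamma_n(x)\ge y\},\qquad
\widehat\Lambda_q^n=\frac1n\sum_{r=1}^qN_n^r .
\]
The estimator uses $\Gamma_n^{-1}$ only at the levels $\widehat\Lambda_q^n$, where it can be computed exactly. Set
\[
M_q^n=\max\{X_i: i\le n,\ X_i<A_q\},\qquad\text{with }\max\emptyset=0 .
\]

\begin{lemma}\label{lem:max}
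For $0\le q\le Q$, we have $\Gamma_n^{-1}(\widehat\Lambda_q^n)=M_q^n$, and $M_q^n\to A_q$ a.s.
\end{lemma}

\begin{proof}
The integer $n\widehat\Lambda_q^n$ counts the indices $i\le n$ with $X_i<A_q$. If there are none, both sides of the identity are $0$. Otherwise $\Gamma_n(M_q^n)=\widehat\Lambda_q^n$, while $\Gamma_n(x)<\widehat\Lambda_q^n$ for $x<M_q^n$. This proves the identity.

The limit is trivial for $q=0$. For $q\ge1$, the sequence $(M_q^n)_n$ is nondecreasing and bounded by $A_q$. By Proposition \ref{prop:walk}, the type $q$ occurs infinitely often a.s., so given $Z$ the walk contains infinitely many independent uniform points of $I_q$. Their supremum is $A_q$ a.s.
\end{proof}

\section{Estimation via the biased graphon}\label{sec:estimation}

\subsection{Consistency with complete observations}

The positions, the types and the graph $G_n$ are observed. Let $N_n^{q\leftrightarrow r}$ be the number of (unordered) edges of $G_n$ with one endpoint of type $q$ and the other of type $r$.

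\begin{definition}[Tran and Vo \cite{TV}]
The uncorrected estimators are
\[
\widehat\lambda_q^n=\frac{N_n^q}{n},\qquad
\widehat\pi_{qr}^n=\frac{N_n^{q\leftrightarrow r}}{N_n^qN_n^r}\quad(q\ne r),\qquad
\widehat\pi_{qq}^n=\frac{2N_n^{q\leftrightarrow q}}{N_n^q(N_n^q-1)},
\]
with $0/0=0$. Their block graphon is $\widehat\chi_n=\kappa_{(\widehat\lambda^n,\widehat\pi^n)}$. The corrected weights are
\[
\widehat\alpha_q^n=\Gamma_n^{-1}(\widehat\Lambda_q^n)-\Gamma_n^{-1}(\widehat\Lambda_{q-1}^n),
\]
and the estimator of $\theta$ is $\widehat\theta=(\widehat\alpha^n,\widehat\pi^n)$.
\end{definition}

\begin{theorem}[Propositions 4.2 and 4.3 of \cite{TV}]\label{th:main}
Under Assumption \ref{hyp}, for any $Q$ and any law of $X_1$, the following hold almost surely as $n\to\infty$.
\begin{itemize}
\item[(i)] $\widehat\lambda_q^n\to\widetilde\alpha_q$ and $\widehat\pi_{qr}^n\to\pi_{qr}$ for all $q,r\in[Q]$.
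\item[(ii)] $\widehat\alpha_q^n\to\alpha_q$ for all $q\in[Q]$.
\item[(iii)] $\dsub(\widehat\chi_n,\kappa_{\widetilde\theta})\to0$ and $\dsub(G_n,\widehat\chi_n)\to0$.
\end{itemize}
\end{theorem}

\subsubsection{Proof of (i) and (ii): limit of the parameters}

The limit of $\widehat\lambda_q^n$ is in Proposition \ref{prop:walk}. Let $K_2$ be the single edge. The count $C_n(K_2,(q,r))$ equals $N_n^{q\leftrightarrow r}$ if $q\ne r$ and $2N_n^{q\leftrightarrow q}$ if $q=r$. So Propositions \ref{prop:walk} and \ref{prop:count} give, for all $q$ and $r$,
\[
\widehat\pi_{qr}^n
=\frac{C_n(K_2,(q,r))/n^2}{\widehat\lambda_q^n\,(\widehat\lambda_r^n-\ind_{q=r}/n)}
\longrightarrow
\frac{\pi_{qr}\widetilde\alpha_q\widetilde\alpha_r}{\widetilde\alpha_q\widetilde\alpha_r}=\pi_{qr}.
\]
By Lemma \ref{lem:max}, $\widehat\alpha_q^n=M_q^n-M_{q-1}^n\to A_q-A_{q-1}=\alpha_q$. \qed

\subsubsection{Proof of (iii): limit of the empirical graphon}

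By (i), $(\widehat\lambda^n,\widehat\pi^n)\to\widetilde\theta$. The continuity noted after \eqref{eq:poly} gives $\dsub(\widehat\chi_n,\kappa_{\widetilde\theta})\to0$. Next, sum \eqref{eq:count} over $\bq$ and use \eqref{eq:poly}. For every graph $F$ on $[k]$,
\[
t(F,G_n)=\frac{n^k}{(n)_k}\sum_{\bq\in[Q]^k}\frac{C_n(F,\bq)}{n^k}
\longrightarrow t(F,\kappa_{\widetilde\theta}).
\]
Hence $\dsub(G_n,\kappa_{\widetilde\theta})\to0$, and the triangle inequality gives $\dsub(G_n,\widehat\chi_n)\to0$. \qed

\medskip
This completes the proof of Theorem \ref{th:main}. The last display also proves the case of the Athreya--R\"ollin theorem that is quoted in \cite{TV}.

\begin{remark}
In \cite[Proposition 4.3(ii)]{TV}, the biased graphon is printed as $\kappa_{\widehat\theta}$. The wording and the proof there show that $\kappa_{\widetilde\theta}$ is meant, and the literal formula is false in general. Indeed, (i), (ii) and continuity give $\dsub(\kappa_{\widehat\theta},\kappa_\theta)\to0$ (add a class without edges, of weight $1-\sum_q\widehat\alpha_q^n\to0$). The literal formula would thus force $\dsub(\kappa_\theta,\kappa_{\widetilde\theta})=0$. But for $\alpha=(2/3,1/3)$ and $(\pi_{11},\pi_{12},\pi_{22})=(0.7,0.4,0.8)$, these two graphons have edge densities $26/45$ and $983/1690$.
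\end{remark}

\subsection{Speed of convergence of the corrected weights}

Lemma \ref{lem:max} shows that the correction is an instance of a classical problem, the estimation of the endpoint of a uniform law. The usual computation for that problem gives the following complement.

\begin{proposition}
Let $T_0=0$ and let $T_1,\dots,T_Q$ be independent exponential variables, with $T_q$ of rate $\bar\pi_q/\bar\pi$. Then $\big(n(\widehat\alpha_q^n-\alpha_q)\big)_{q\in[Q]}$ converges in law to $(T_{q-1}-T_q)_{q\in[Q]}$.
\end{proposition}

\begin{proof}
Fix $s_1,\dots,s_Q\ge0$ and take $n>\max_q s_q/\alpha_q$. We have $n(A_q-M_q^n)>s_q$ for all $q\in[Q]$ exactly when $X_1,\dots,X_n$ avoid $B_n=\bigcup_q[A_q-s_q/n,A_q)$. These sets decrease to $\emptyset$, so $\P(X_1\in B_n)\to0$. By Proposition \ref{prop:walk},
\[
\P(X_2,\dots,X_n\notin B_n\mid Z)
=\prod_{q}\Big(1-\frac{s_q}{n\alpha_q}\Big)^{N_n^q-\ind_{Z_1=q}}
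\longrightarrow\prod_q e^{-s_q\bar\pi_q/\bar\pi}\quad\text{a.s.}
\]
By dominated convergence, $\big(n(A_q-M_q^n)\big)_{q\in[Q]}$ converges in law to $(T_q)_{q\in[Q]}$. It remains to recall that $\widehat\alpha_q^n-\alpha_q=(A_{q-1}-M_{q-1}^n)-(A_q-M_q^n)$.
\end{proof}

\section{Conclusion}

The proof of Theorem \ref{th:main} simplifies that of \cite{TV} in three places.
\begin{itemize}
\item The ergodic theorem on $[0,1]$ is replaced by the law of large numbers for a chain with $Q$ states.
\item The bound \eqref{eq:moment} replaces the two concentration arguments for $\widehat\pi^n$, the comparison of $G_n$ with $\widehat\chi_n$, and the theorem of \cite{AR}. Repeated vertices and the edges of the walk, which are estimated separately in \cite{AR}, are absorbed in the same count.
\item The identity $\Gamma_n^{-1}(\widehat\Lambda_q^n)=M_q^n$ replaces the Glivenko--Cantelli theorem and the uniform convergence of quantiles.
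\end{itemize}
No hypothesis is added: the walk may be periodic and start anywhere, and the $\pi_{qr}$ may equal $0$ or $1$. The argument relies on the block structure, so it does not recover \cite{AR} for general graphons. It also does not address the likelihood and SAEM estimators of \cite[Section 3]{TV}, whose full consistency is left open there.

\end{document}
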